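# Rates and Limit Laws of Bayes Factors under a Point Null: Priors on Compact Classes, Exponential Families and Pólya Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayes factor for a point null against a non-parametric alternative tends to infinity when the null is true. We determine how fast, for three classes of priors. For every prior whose likelihood ratios lie in a uniformly compact class, with the null in its support, the log Bayes factor agrees to first order with its expected value in Gaussian white noise, up to an arbitrarily small relative change of sample size. For Gaussian priors on the log density, under a Hölder condition and a condition on the associated smoothing kernel, we prove an infinite dimensional Schwarz formula with an explicit error bound. It yields the exact almost sure rate and a central limit theorem for trigonometric priors of every positive smoothness and for the Legendre priors of Verdinelli and Wasserman. The same two conclusions hold for every symmetric Pólya tree centered at the null whose level parameters have summable reciprocals.

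MSC: 62G20; 62F15; 62G10

Key words: Bayes factor, Rate of convergence, Central limit theorem, Gaussian white noise, Infinite dimensional exponential family, Pólya tree.

## 1 Introduction

Dass and Lee (2004) proved that the Bayes factor $B_n$ for a point null tends to infinity almost surely under the null, whatever prior is placed on the alternative. Their martingale argument gives no rate, and they remarked on how little was known about rates for general non-parametric priors. The rate matters because a Bayes factor is reported as a measure of the strength of evidence. Against a regular $p$-dimensional alternative the answer is classical: $\log B_n$ equals $(p/2)\log n$, plus a constant, minus half an asymptotically $\chi^2_p$ variable (Schwarz, 1978; Clarke and Barron, 1990). This paper gives non-parametric counterparts of that statement.

Much of the later work concerns consistency; see Chib and Kuffner (2016). Walker, Damien and Lenk (2004) and Chatterjee, Maitra and Bhattacharya (2017) find the limit of $n^{-1}\log B_n$, which is zero when the null lies in the Kullback–Leibler support of the prior. Ghosal, Lember and van der Vaart (2008) and McVinish, Rousseau and Mengersen (2009) bound the Bayes factor through the prior mass of shrinking balls, and Hairault, Robert and Rousseau (2022) bound the marginal likelihood of certain Dirichlet mixtures. Seeger, Kakade and Foster (2008) give log-determinant upper bounds on the cumulative risk of Gaussian process methods. These results do not identify the leading constant or the limit law of $\log B_n$ for the priors considered here.

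Two other bodies of work come close. Density estimation is asymptotically equivalent to Gaussian white noise when the smoothness exceeds $1/2$ (Nussbaum, 1996), but equivalence fails at $1/2$ (Brown and Zhang, 1998). Laplace's method has been studied in growing dimension $p$ by Shun and McCullagh (1995), by Katsevich (2024) for $p^2=o(n)$, and beyond that range by Katsevich and Katsevich (2026). The last two rely on bounds for derivative tensors. In the density model the norms of those tensors grow with $p$.

Our first result is a finite sample comparison with white noise, valid for every prior with likelihood ratios bounded above and below. It gives the rate for general priors on compact classes with no smoothness threshold. Our second result is an expansion of $\log B_n$ for Gaussian priors and Pólya trees, from which we obtain exact rates and asymptotic normality. In the examples, normality holds even when the effective dimension is nearly $n$.

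Section 2 states the theorems and Section 3 applies them. Proofs are in Section 4. Section 5 discusses composite nulls and the questions left open.

## 2 Rates and Limit Laws of Bayes Factors

Let $X_1,X_2,\ldots$ be iid on a Polish space $\mathcal X$, with law $P_0$ and density $f_0$. Probabilities and expectations are taken under this null. We write $P_0h=\int h\,dP_0$, and $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(P_0)$ and $L^\infty(P_0)$. The letter $C$ denotes constants that do not depend on $n$.

We identify an alternative density $f$ with $g=f/f_0-1$. For a prior $\pi$ on the alternative, the Bayes factor is $B_n=1/Z_n$, where

$$Z_n=\int\prod_{i=1}^n\{1+g(X_i)\}\,\pi(dg).$$

Let $\xi$ be the centered Gaussian process on $L^2(P_0)$ with $E\xi(g)\xi(g')=P_0(gg')$, and set

$$\tilde Z_t=\int\exp\{\sqrt t\,\xi(g)-t\|g\|^2/2\}\,\pi(dg),\qquad F(t)=-E\log\tilde Z_t .$$

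Thus $F(t)$ is the expected log Bayes factor when the signal $g$ is observed in white noise for time $t$. It is nondecreasing, and it is additive over independent orthogonal components of the prior.

**Theorem 1** *Let $\pi$ be any prior under which $a\le f/f_0\le b$, where $0<a\le1\le b<\infty$. For all $n\ge1$, $0<\gamma<1$ and $x>0$,*

$$P\Big\{\inf_{m\ge n}\log B_m< F\big((1-\gamma)n/b\big)-x\Big\}\le2e^{-\gamma x},$$

$$P\Big\{\max_{m\le n}\log B_m> F\big((1+\gamma)n/a\big)+x\Big\}\le2e^{-\gamma x}.$$

No entropy, dimension or prior mass condition appears. On a compact class the factors $a$ and $b$ disappear in the limit.

**Theorem 2** *Suppose that $\pi$ is carried by a compact set of functions $g$ in $L^\infty(P_0)$, that $g=0$ is in its support, and that $\pi\{0\}=0$. Then $F(t)\to\infty$, and for each $0<\eta<1$, almost surely for all large $n$,*

$$(1-\eta)F\big((1-\eta)n\big)\le\log B_n\le(1+\eta)F\big((1+\eta)n\big).$$

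In particular, $\log B_n/F(n)\to1$ almost surely if $F$ is regularly varying. The compactness assumption is met by any bounded equicontinuous class on a compact space, such as a Hölder ball of any positive order.

We turn next to fluctuations, and to two families of priors that are not carried by compact sets. Let $e_1,e_2,\ldots$ be orthonormal in $L^2(P_0)$ with $P_0e_j=0$. Let $\lambda_1,\lambda_2,\ldots$ be an infinite sequence of positive numbers with $\sum_j\lambda_je_j(x)^2$ bounded. Define

$$K_n(x,y)=\sum_j\frac{\lambda_j}{1+n\lambda_j}e_j(x)e_j(y),\qquad v_n(x)=K_n(x,x),$$

$$L_n=\frac12\sum_j\log(1+n\lambda_j)-\frac12\sum_{i,i'\le n}K_n(X_i,X_{i'}),\qquad R_n=\log B_n-L_n,$$

$$D_n=\frac12\sum_j\Big\{\log(1+n\lambda_j)-\frac{n\lambda_j}{1+n\lambda_j}\Big\},\qquad \sigma_n^2=\frac12\sum_j\Big(\frac{n\lambda_j}{1+n\lambda_j}\Big)^2 .$$

Here $L_n$ is the analogue of the Schwarz approximation, and $EL_n=D_n$. Its random part is a regularized kernel statistic of the kind studied by Balasubramanian, Li and Yuan (2021). We have $\sigma_n\to\infty$ and $\sigma_n^2\le2D_n$, and for real $t$, $dD_t/dt=\sigma_t^2/t$.

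**Definition 1** *The Bayes factor obeys the limit laws with spectrum $(\lambda_j)$ if*

$$\frac{\log B_n}{D_n}\to1\ \text{ a.s.}\qquad\text{and}\qquad\frac{\log B_n-E\log B_n}{\sigma_n}\xrightarrow{d}N(0,1).$$

First let $\mathcal X=[0,1]^d$, and let $P_0$ have full support. Let $W$ be a continuous centered Gaussian process of infinite rank with

$$E\{W(x)-W(y)\}^2\le C|x-y|^\kappa\quad\text{for some }\kappa>0. \tag{1}$$

The prior is the law of $f=f_0e^W/P_0e^W$. We may subtract $P_0W$ from $W$, and then expand $W=\sum_j\theta_je_j$ with independent $\theta_j\sim N(0,\lambda_j)$. Put

$$\bar v_n=\sup_xv_n(x),\qquad\Lambda_n=1+n\sup_xP_0|K_n(x,\cdot)|,\qquad\rho_n=nP_0v_n^2 .$$

**Theorem 3** *Assume (1) and*

$$\min\{\,n\bar v_n^3\log^2n,\ \Lambda_n^2\bar v_n\log n\,\}\to0. \tag{2}$$

*Then $|ER_n|+\operatorname{Var}R_n=O(\rho_n)$. Moreover:*

*(a) If $\rho_n=o(\sigma_n^2)$, the Bayes factor obeys the limit laws with spectrum $(\lambda_j)$.*

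*(b) If $\rho_n=o(\sigma_n)$, then $(\log B_n-D_n)/\sigma_n\xrightarrow{d}N(0,1)$.*

*(c) If $\rho_n\to0$, then $\log B_n-L_n\to0$ in mean square.*

For a typical prior of effective dimension $p$, one has $\sigma_n^2\asymp p$, $\bar v_n\asymp p/n$ and $\rho_n\asymp p^2/n$. The three cases then read $p=o(n)$, $p=o(n^{2/3})$ and $p=o(n^{1/2})$. The middle range is the one in which Portnoy (1988) proved normality of the likelihood ratio statistic in exponential families.

Now consider a Pólya tree centered at $f_0$. At level $k\ge1$, each of $2^{k-1}$ cells is split into two halves of equal $P_0$-probability, and its mass is divided according to an independent $\mathrm{Beta}(\alpha_k,\alpha_k)$ variable. Take the $e_j$ to be the Haar functions of these splits, and assign to each one at level $k$ the value $\lambda_j=2^{-k}/\alpha_k$. Then $v_n$ is constant in $x$, and

$$v_n=\sum_k\frac1{2\alpha_k+n2^{1-k}}.$$

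**Theorem 4** *If $\sum_k1/\alpha_k<\infty$, the Bayes factor against the Pólya tree obeys the limit laws with this spectrum. Furthermore,*

$$\operatorname{Var}R_n=O(v_n\sigma_n^2),\qquad |ER_n|=O\Big(1+\sum_{i\le n}v_i\sigma_i^2/i\Big).$$

The hypothesis is just the usual condition under which the tree generates densities.

The comparison behind Theorem 1 also has a frequentist consequence. For a nonempty set $\mathcal G$ of alternatives, let

$$\mathcal R_n(\mathcal G)=\inf_\psi\Big\{E_0\psi+\sup_{g\in\mathcal G}E_g(1-\psi)\Big\}$$

be the minimax risk of tests $\psi$ based on $n$ observations. Let $\tilde{\mathcal R}_t(\mathcal G)$ be the same quantity in white noise observed for time $t$.

**Theorem 5** *For each $0<\eta<1$ there are $\delta>0$ and $n_0$, depending only on $\eta$, such that for every $P_0$, every $\mathcal G\subset\{\|g\|_\infty\le\delta\}$ and every $n\ge n_0$,*

$$\tilde{\mathcal R}_{(1+\eta)n}(\mathcal G)-\eta\le\mathcal R_n(\mathcal G)\le\tilde{\mathcal R}_{(1-\eta)n}(\mathcal G)+\eta .$$

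For alternatives uniformly close to the null, goodness of fit and signal detection therefore need asymptotically the same sample size, even on classes where the two experiments are not equivalent.

## 3 Examples

### 3.1 Rates for Random Haar Series

Let $P_0$ be uniform on $[0,1]$, let $h_{kl}$ be the orthonormal Haar functions, and put

$$g=c\sum_{k\ge0}2^{-k(s+1/2)}\sum_{l=1}^{2^k}Y_{kl}h_{kl},\qquad s>0,\quad 0<c<1-2^{-s}.$$

The $Y_{kl}$ are iid with a law $\nu$ on $[-1,1]$ whose density is bounded below near zero. The prior is carried by a compact subset of $L^\infty$, and

$$F(t)=\sum_{k\ge0}2^kF_\nu\big(c^2t2^{-k(2s+1)}\big),\qquad F_\nu(t)=-E\log\int e^{\sqrt t\zeta y-ty^2/2}\nu(dy),$$

where $\zeta$ is standard normal. By Jensen's inequality, $0<F_\nu(t)\le t/2$. Restricting the integral to $|y|\le t^{-1/2}$ gives $F_\nu(t)=O(\log t)$.

Extending the sum to all integers $k$ therefore changes it by $O(\log t)$. The extended sum has the form $t^{1/(2s+1)}Q(\log t)$, with $Q$ positive, continuous and periodic. Theorem 2 gives, for every $s>0$,

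$$\log B_n\sim n^{1/(2s+1)}Q(\log n)\quad\text{a.s.}$$

### 3.2 Rates for Pólya Tree Priors

For the customary choice $\alpha_k=ck^2$, both $D_n$ and $\sigma_n^2$ are of order $n/\log^2n$. The log Bayes factor grows almost linearly, with normal fluctuations of order $\sqrt n/\log n$.

For $\alpha_k=c4^{sk}$, both are of order $p=n^{1/(2s+1)}$, and Theorem 4 gives $ER_n=O(p^2/n+\log n)$. The central limit theorem holds for every $s>0$, and it may be centered at $D_n$ when $s>1/4$.

### 3.3 Infinite Dimensional Exponential Family Priors

Let $P_0$ be uniform on $[0,1]$. If $\lambda_j\sim cj^{-\beta}$ with $\beta>1$, comparison with an integral gives

$$D_n\sim\frac{(1-1/\beta)\,\pi}{2\sin(\pi/\beta)}\,(cn)^{1/\beta},\qquad\sigma_n^2\sim D_n/\beta, \tag{3}$$

where $\pi$ is the number.

*Legendre priors.* Following Verdinelli and Wasserman (1998), take orthonormal Legendre polynomials and $\lambda_j=cj^{-2k}$. Suppose $k>3/2$. The bounds $\|e_j\|_\infty^2=2j+1$ and $\|e_j'\|_\infty\le Cj^{5/2}$ give (1). With $p=n^{1/(2k)}$, they also give $\bar v_n=O(p^2/n)$ and $\rho_n=O(p^3/n)$. Hence (2) holds and $\rho_n\to0$. All three parts of Theorem 3 apply, with the constants (3) for $\beta=2k$.

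*Trigonometric priors.* Give the sine and cosine of frequency $j$ the variance $cj^{-1-2s}$, with $s>0$, and put $p=n^{1/(2s+1)}$. Then (1) holds and $v_n$ is a constant of order $p/n$. Summation by parts and the logarithmic $L^1$ bound for the Dirichlet kernel give $\Lambda_n=O(\log n)$, so (2) holds. Part (a) applies for every $s>0$, part (b) for $s>1/4$, and part (c) for $s>1/2$.

*Brownian motion.* After centering, $e_j(x)=\sqrt2\cos(\pi jx)$ and $\lambda_j=(\pi j)^{-2}$. Thus $\bar v_n=O(n^{-1/2})$ and $\rho_n=O(1)$. The product formula for $\sinh$ gives $D_n=\sqrt n/4+O(\log n)$. Therefore

$$\frac{\log B_n}{\sqrt n}\to\frac14\ \text{ a.s.},\qquad\frac{\log B_n-\sqrt n/4}{n^{1/4}}\xrightarrow{d}N\Big(0,\frac18\Big).$$

## 4 Proof of Theorems

Let $N_s$ be a Poisson variable with mean $s$, independent of the observations. The first lemma trades observations for white noise a little at a time. This type of interpolation comes from the theory of diluted spin glasses (Guerra and Toninelli, 2004; Dembo, Montanari and Sen, 2017), and is related to the channel universality of Krzakala, Xu and Zdeborová (2016). Here the two derivatives are compared by their ratio, so the error becomes a change of sample size.

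**Lemma 1** *Let $\pi$ be as in Theorem 1. Let $\phi$ be convex and twice continuously differentiable on $(0,\infty)$, with $\phi,\phi',\phi''$ bounded in absolute value by a polynomial in $z$ and $1/z$. Suppose that, for constants $0<c_1\le c_2$, all $z>0$ and all $y\in[a-1,b-1]$,*

$$\tfrac{c_1}2z^2\phi''(z)y^2\le\phi(z+zy)-\phi(z)-z\phi'(z)y\le\tfrac{c_2}2z^2\phi''(z)y^2. \tag{4}$$

*Then $E\phi(\tilde Z_{c_1s})\le E\phi(Z_{N_s})\le E\phi(\tilde Z_{c_2s})$.*

**Proof.** Suppose first that $\pi$ has finite support. Let $\xi_t(g)$ be Brownian motions with covariances $tP_0(gg')$, independent of the observations and of $N_s$. Put

$$Z=\int\prod_{i\le N_s}\{1+g(X_i)\}\,e^{\xi_t(g)-t\|g\|^2/2}\,\pi(dg),\qquad\Phi(s,t)=E\phi(Z).$$

Let $\hat g$ be the mean of $g$ under the posterior proportional to the integrand. Then $P_0\hat g=0$ and $a\le1+\hat g\le b$.

An extra observation at $x$ multiplies $Z$ by $1+\hat g(x)$. In the variable $t$, $Z$ is a martingale whose quadratic variation has rate $Z^2\|\hat g\|^2$. Differentiating the Poisson weights and applying Itô's formula, we obtain

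$$\partial_s\Phi=E\,P_0\{\phi(Z+Z\hat g)-\phi(Z)-Z\phi'(Z)\hat g\},\qquad\partial_t\Phi=\tfrac12E\{Z^2\phi''(Z)\|\hat g\|^2\}. \tag{5}$$

All moments of $Z$ and $1/Z$ are locally bounded in $(s,t)$, which justifies these formulas and their continuity.

By (4), $c_1\partial_t\Phi\le\partial_s\Phi\le c_2\partial_t\Phi$. Hence $r\mapsto\Phi(r,c_1(s-r))$ is nondecreasing on $[0,s]$, and $r\mapsto\Phi(r,c_2(s-r))$ is nonincreasing. Comparing endpoints proves the claim.

For general $\pi$, replace $g$ by finitely valued approximations that satisfy the same constraints and converge to $g$ in $L^2(P_0)$. The corresponding $Z_n$ and $\tilde Z_t$ converge in $L^1$. We have $a^n\le Z_n\le b^n$, and Jensen's inequality bounds each moment of $\tilde Z_t^{\pm1}$ uniformly. The expectations therefore converge. □

**Proof of Theorem 1.** For $\phi(z)=1/(c+z)$ with $c>0$, the middle term of (4) equals

$$\frac{z^2\phi''(z)y^2/2}{1+yz/(c+z)} .$$

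The denominator lies in $[a,b]$, so (4) holds with $c_1=1/b$ and $c_2=1/a$. The same constants serve for $z^{-\gamma}$ and $-z^\gamma$. Indeed, these are positive multiples of

$$\int_0^\infty\frac{c^{-\gamma}}{c+z}\,dc\qquad\text{and}\qquad\int_0^\infty c^{\gamma-1}\Big(\frac c{c+z}-1\Big)dc .$$

Since $Z_m$ is a martingale, $EZ_m^\gamma$ is nonincreasing in $m$ and $EZ_m^{-\gamma}$ is nondecreasing. Also, $n$ is a median of $N_n$. Lemma 1 now gives

$$EZ_n^\gamma\le2EZ_{N_n}^\gamma\le2E\tilde Z_{n/b}^\gamma,\qquad EZ_n^{-\gamma}\le2EZ_{N_n}^{-\gamma}\le2E\tilde Z_{n/a}^{-\gamma}. \tag{6}$$

We next use the reverse hypercontractive inequality of Borell (1982), which Liu, van Handel and Verdú (2020) have applied to testing. Let $T_r$ be the Gaussian averaging operator with correlation $r$. For positive $H$, write $|H|_p=(EH^p)^{1/p}$ and $|H|_0=\exp E\log H$. The inequality states that

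$$|T_rH|_q\ge|H|_p\qquad\text{if }q<p<1\text{ and }r^2=\frac{1-p}{1-q}.$$

Direct integration gives $T_r\tilde Z_t=\tilde Z_{r^2t}$. Taking $(p,q)=(\gamma,0)$ and then $(0,-\gamma)$, we find

$$E\tilde Z_t^\gamma\le e^{-\gamma F((1-\gamma)t)},\qquad E\tilde Z_t^{-\gamma}\le e^{\gamma F((1+\gamma)t)} .$$

This holds for finitely supported priors, and then in general by the approximation in Lemma 1. Combine it with (6), and apply the maximal inequalities for the supermartingale $Z_m^\gamma$ and the submartingale $Z_m^{-\gamma}$. □

**Proof of Theorem 2.** Fix $0<\delta<1$ and let $U=\{\|g\|_\infty<\delta\}$. Write $B_n^\delta$ and $F_\delta$ for the quantities belonging to $\pi(\cdot\mid U)$. By Theorem 1 of Dass and Lee (2004), $B_n^\delta\to\infty$ almost surely. The second inequality of our Theorem 1 then forces $F_\delta(t)\to\infty$.

Put $c_-=(1-\delta)/(1+\delta)$ and $c_+=1/c_-$, and apply Theorem 1 with $\gamma=\delta$ and $x=\sqrt k$, for integers $k$. Use its first inequality at the smallest $n$ with $F_\delta(c_-n)\ge k$, and its second at the largest $n$ with $F_\delta(c_+n)\le k$. The Borel–Cantelli lemma yields

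$$(1-o(1))F_\delta(c_-n)\le\log B_n^\delta\le(1+o(1))F_\delta(c_+n)\quad\text{a.s.} \tag{7}$$

It remains to remove the conditioning. The part $V$ of the support outside $U$ is compact and excludes $0$, so the corresponding set of distributions is weakly closed. The null is in the Kullback–Leibler support of $\pi$. The theorem of Schwartz (1965) therefore gives $\pi(U\mid X_1,\ldots,X_n)\to1$ almost surely. Hence $\log B_n-\log B_n^\delta$ is almost surely bounded.

In white noise, split $\tilde Z_t=\tilde Z_t^U+\tilde Z_t^V$ according to the domain of integration. Cover $V$ by finitely many $L^2$ balls at positive distance from $0$. For a prior on one such ball, the posterior mean stays in the ball, as in the argument of Walker (2004). The second formula in (5), with $s=0$ and $\phi(z)=-\sqrt z$, then gives exponential decay of the expected square root. Summing over the balls, $E(\tilde Z_t^V)^{1/2}\le Ce^{-ct}$ for some $c>0$.

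On the other hand, for every $0<\epsilon<\delta$, Jensen's inequality gives

$$E(\tilde Z_t^U)^{-1/2}\le\pi(\|g\|_\infty<\epsilon)^{-1/2}e^{3t\epsilon^2/8}.$$

By $\log(1+x)\le4x^{1/4}$ and the Cauchy–Schwarz inequality, $E\log(1+\tilde Z_t^V/\tilde Z_t^U)\to0$. Thus $F-F_\delta=O(1)$, and the theorem follows from (7) with $\delta$ small. □

Theorems 3 and 4 require two more lemmas. Let $\hat f_n$ be the predictive density under the alternative, and put

$$\ell_n=\log(\hat f_n/f_0),\qquad u_n=\sum_{i\le n}K_n(X_i,\cdot).$$

Then $\log B_{n+1}-\log B_n=-\ell_n(X_{n+1})$. The definition of $K_n$ gives

$$K_n(x,y)^2\le v_n(x)v_n(y),\qquad n\|K_n(x,\cdot)\|^2\le v_n(x),\qquad n^2EK_n(X_1,X_2)^2=2\sigma_n^2. \tag{8}$$

**Lemma 2** *For $n\ge2$,*

$$\operatorname{Var}R_n\le3nE\|\ell_{n-1}-u_{n-1}\|^2+12\sigma_n^2/n^2+n\operatorname{Var}v_n(X_1).$$

**Proof.** Up to a function of $X_1,\ldots,X_{n-1}$, the symmetric statistic $R_n$ equals

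$$(u_{n-1}-\ell_{n-1})(X_n)+\sum_{i<n}(K_n-K_{n-1})(X_i,X_n)+\tfrac12\{v_n(X_n)-P_0v_n\}.$$

By the inequality of Efron and Stein (1981), $\operatorname{Var}R_n$ is at most $n$ times the second moment of this expression. Each eigenvalue of $K_{n-1}-K_n$ is at most $1/(n-1)$ times the corresponding eigenvalue of $K_n$. The middle term therefore has second moment at most $2\sigma_n^2/\{n^2(n-1)\}$. □

**Lemma 3** *If $\operatorname{Var}R_n+n\operatorname{Var}v_n(X_1)=o(\sigma_n^2)$ and $ER_n=o(D_n)$, then the Bayes factor obeys the limit laws with spectrum $(\lambda_j)$.*

**Proof.** Let $U_n=\sum_{i<i'\le n}K_n(X_i,X_{i'})$. By hypothesis, $\log B_n-E\log B_n+U_n$ has second moment $o(\sigma_n^2)$, while $EU_n^2\sim\sigma_n^2$.

Expand $EU_n^4$ over multigraphs with four edges. Graphs with a vertex of degree one contribute zero. Pairs of disjoint double edges contribute $(3+o(1))\sigma_n^4$. By (8) and the boundedness of $v_n$, quadruple edges, adjacent double edges and four-cycles contribute at most constant multiples of, respectively,

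$$n^2EK_n(X_1,X_2)^4,\qquad n^3E\|K_n(X_1,\cdot)\|^4,\qquad\sum_j\Big(\frac{n\lambda_j}{1+n\lambda_j}\Big)^4,$$

each of which is $O(\sigma_n^2)$. Triangles with one doubled edge are bounded by a multiple of the geometric mean of the first and third quantities.

Hence $EU_n^4/(EU_n^2)^2\to3$. Each observation accounts for a fraction $2/n$ of the variance. These are the two hypotheses of the theorem of de Jong (1987), so $U_n/\sigma_n\xrightarrow{d}N(0,1)$. This proves the central limit theorem.

For the strong law, let $n_k$ be the first $n$ with $D_n\ge k^2$. Since $D_n$ has bounded increments, $D_{n_k}\sim k^2$. Since $\operatorname{Var}\log B_n=O(D_n)$, Chebyshev's inequality and the Borel–Cantelli lemma give $\log B_{n_k}/k^2\to1$ almost surely.

Because $Z_n$ is a positive martingale, the probability that $\log B_n$ ever falls by more than $k$ after a given stopping time is at most $e^{-k}$. Apply this at time $n_k$, and at the first passage of $\log B_n$ above $(1+\eta)k^2+k$, for fixed $\eta>0$. Almost surely, for large $k$, we get $\log B_n\ge(1-\eta)k^2-k$ for all $n\ge n_k$, and $\log B_n\le(1+\eta)k^2+k$ for all $n\le n_k$. The strong law follows. □

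**Proof of Theorem 3.** For fixed $n$, truncate the expansion of $W$ after $J$ terms. As $J\to\infty$, the kernels converge uniformly by Mercer's theorem, and the processes converge uniformly almost surely. The truncations inherit (1), and the exponential moments of their suprema are at most those of $\|W\|_\infty$, which are finite. It is therefore enough to prove the moment bounds for all large $J$, with constants independent of $J$.

Drop the subscript $n$ from $K,u,v,\bar v,\ell$, and write

$$c(W)=\log P_0e^W,\qquad r_W=e^{W-c(W)}-1-W,\qquad (Ah)(x)=nP_0\{K(x,\cdot)h\}.$$

By the definitions and (8),

$$\|Ah\|\le\|h\|,\qquad\|Ah\|_\infty\le\min\{\sqrt{n\bar v}\,\|h\|,\ \Lambda_n\|h\|_\infty\}. \tag{9}$$

Since $P_0W=0$, Taylor's formula gives

$$|r_W|\le e^{2\|W\|_\infty}(W^2+\|W\|^2),\qquad\big|c(W)-\tfrac12\|W\|^2-\tfrac16P_0W^3\big|\le Ce^{2\|W\|_\infty}P_0W^4. \tag{10}$$

*Step 1: a path of posteriors.* For $0\le\tau\le1$, let $\langle\cdot\rangle_\tau$ denote expectation under the law whose density relative to the prior is proportional to

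$$\exp\Big\{\sum_{i\le n}W(X_i)-n\tau c(W)-\frac{n(1-\tau)}2\|W\|^2\Big\}.$$

The normalizing constant is $e^{-L_n}$ at $\tau=0$ and $Z_n$ at $\tau=1$. Consequently

$$R_n=n\int_0^1\big\langle c(W)-\tfrac12\|W\|^2\big\rangle_\tau\,d\tau. \tag{11}$$

The derivative of $c(W)-\|W\|^2/2$ in $\theta_j$ is $P_0(r_We_j)$. Integrate by parts in $\theta_j$, multiply by $\lambda_je_j(x)/(1+n\lambda_j)$, and sum over $j$. For any polynomial $\phi$ this gives

$$\big\langle\{W(x)-u(x)+\tau Ar_W(x)\}\,\phi(W(x))\big\rangle_\tau=v(x)\langle\phi'(W(x))\rangle_\tau. \tag{12}$$

Put $\hat W=\langle W\rangle_\tau$, $\hat r=\langle r_W\rangle_\tau$ and $h=\hat W-u$. The choice $\phi=1$ gives $h=-\tau A\hat r$.

*Step 2: posterior moments.* Hargé (2004) proved that a law with log-concave density relative to a centered Gaussian law is, after centering, dominated by that Gaussian law in the convex order. Since $c$ is convex, for each $k>0$,

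$$\langle e^{k\|W-\hat W\|_\infty}\rangle_\tau\le C_k. \tag{13}$$

We also use the inequality of Brascamp and Lieb (1976). For a density $e^{-H}$ with $\nabla^2H$ positive definite, the variance of $z^T\theta$ is at most the expectation of $z^T(\nabla^2H)^{-1}z$. The Hessian of $c$ is the covariance matrix of the $e_j$ under the density $f_0e^{W-c(W)}$, and this density is at least $e^{-2\|W\|_\infty}f_0$. So in our case

$$\nabla^2H\ge e^{-2\|W\|_\infty}\operatorname{diag}(\lambda_j^{-1}+n),$$

and the variance of $W(x)$ is at most $v(x)\langle e^{2\|W\|_\infty}\rangle_\tau$.

Finally, the law of $W(x)$ is log-concave, so each of its $L^j$ norms is at most a constant times its $L^2$ norm (Borell, 1974). Let $q=\hat W^2+v$. These three facts and the Cauchy–Schwarz inequality show that, whenever $\|\hat W\|_\infty\le1$,

$$\big\langle e^{k\|W\|_\infty}|W(x)|^j\big\rangle_\tau\le C_{j,k}\,q(x)^{j/2}. \tag{14}$$

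In that case (10) also gives

$$|\hat r|\le C(q+P_0q),\qquad\langle\|r_W\|^2\rangle_\tau\le C\|q\|^2. \tag{15}$$

*Step 3: control of the posterior mean.* Let $\epsilon_n=C_0(\bar v\log n)^{1/2}$, which tends to zero by (2). Each $u(x)$ is a sum of centered independent terms bounded by $\bar v$, with total variance at most $\bar v$. By (1), $|u(x)-u(y)|\le Cn\bar v^{1/2}|x-y|^{\kappa/2}$. Bernstein's inequality on a grid of polynomial size shows that, for $C_0$ large, the event

$$\Omega_n=\{\|u\|_\infty\le\epsilon_n\}$$

has probability at least $1-n^{-8}$ for large $n$.

Work on $\Omega_n$, and put $\Delta=\|u^2\|+\|v\|\le2\epsilon_n^2$. Let $\delta$ be a small constant. At any $\tau$ where $\|h\|_\infty\le\delta$, (9) and (15) give

$$\|h\|\le\|\hat r\|\le C\|q\|,\qquad\|q\|\le2\Delta+2\delta\|h\|.$$

For $\delta$ small enough, it follows that

$$\|h\|+\|\hat r\|+\|q\|\le C\Delta. \tag{16}$$

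The second bound in (9) then gives

$$\|h\|_\infty\le C\min\big\{\sqrt{n\bar v}\,\epsilon_n^2,\ \Lambda_n(\epsilon_n^2+\|h\|_\infty^2)\big\}.$$

By (2), for large $n$ at least one of $\sqrt{n\bar v}\,\epsilon_n^2$ and $\Lambda_n\epsilon_n$ is as small as we please. In the first case the last display excludes $\|h\|_\infty=\delta$. In the second it excludes $\|h\|_\infty=\epsilon_n$, and $\epsilon_n<\delta$. Since $h$ is continuous in $\tau$ and vanishes at $\tau=0$, we conclude that $\|h\|_\infty<\delta$ for all $\tau$. Thus (14)–(16) hold along the whole path.

By (8), $Eu(x)^4\le(3+\bar v)v(x)^2$, and hence

$$nE\Delta^2\le C\rho_n. \tag{17}$$

Off $\Omega_n$, crude bounds suffice. At $\tau=1$, integration by parts gives

$$\hat W(x)=\sum_{i\le n}K_0(x,X_i)-nP_0\{K_0(x,\cdot)e^{\ell}\},$$

where $K_0$ is the prior covariance. So $\|\hat W\|_\infty\le Cn$ for every sample, and (13) gives $\|\ell\|_\infty\le Cn$. Also $\|u\|_\infty\le Cn$, and therefore $|R_n|\le Cn^2$. Since $n\rho_n$ is bounded away from zero, the complement of $\Omega_n$ contributes $o(\rho_n)$ to each bound below.

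*Step 4: the variance.* At $\tau=1$ we have $e^\ell-1=u+h+\hat r$. On $\Omega_n$ this function is bounded by $1/2$ in absolute value, if $\delta$ is small and $n$ is large. The inequality $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, together with (16), gives $\|\ell-u\|\le C\Delta$.

By (17), $nE\|\ell_n-u_n\|^2=O(\rho_n)$. Now $\rho_{n-1}\le2\rho_n$, $n\operatorname{Var}v_n(X_1)\le\rho_n$ and $\sigma_n^2/n^2\le\rho_n/n$. Lemma 2 gives $\operatorname{Var}R_n=O(\rho_n)$.

*Step 5: the mean.* In (12) take $\phi(w)=w^2+u(x)w+u(x)^2+2v(x)$. The result, pointwise in $x$, is

$$\langle W^3\rangle_\tau=u^3+3uv-\tau\big\langle Ar_W\cdot(W^2+uW+u^2+2v)\big\rangle_\tau .$$

On $\Omega_n$, the $P_0$-integral of the last term is $O(\Delta^2)$, by the Cauchy–Schwarz inequality, (9) and (14)–(16). The fourth order remainder in (10) also has posterior mean $O(\Delta^2)$. Hence (11) becomes

$$R_n=\frac n6P_0(u^3+3uv)+O(n\Delta^2)\quad\text{on }\Omega_n .$$

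Now $Eu(x)=0$. Using $|K(x,y)|\le\{v(x)+v(y)\}/2$ and (8),

$$n|EP_0u^3|=n^2|EK(X_1,X_2)^3|\le n^2\int v(x)\|K(x,\cdot)\|^2\,P_0(dx)\le\rho_n .$$

With (17), this gives $ER_n=O(\rho_n)$.

Part (a) follows from Lemma 3 and $\sigma_n^2\le2D_n$. Parts (b) and (c) follow from part (a) and the bounds on $R_n$. □

**Proof of Theorem 4.** Fix $x$. Let $N_k$ be the number of observations in the cell containing $x$ that is split at level $k$. Let $S_k$ be the number in the half containing $x$ minus the number in the other half. Put $m_k=n2^{1-k}$ and $M_k=2\alpha_k+m_k$. Conjugacy and the definitions give

$$\ell_n(x)=\sum_k\log\Big(1+\frac{S_k}{2\alpha_k+N_k}\Big),\qquad u_n(x)=\sum_k\frac{S_k}{M_k},\qquad\frac{2\sigma_n^2}n=\sum_k\frac{m_k}{M_k^2}.$$

Also $v_n=\sum_k1/M_k\to0$ by dominated convergence.

Drop the index $k$, and write $T=2\alpha+N$ and $y=S/T$. The variable $N$ is binomial with mean $m$, and given $N$, $S$ is a sum of $N$ random signs. The following constants depend on the prior only through $\inf_k\alpha_k>0$. If $m\ge1$, binomial tail bounds show that each moment of

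$$S/\sqrt m,\qquad(N-m)/\sqrt m,\qquad M/T,\qquad M/(T\pm S)$$

is bounded. If $m<1$, then $M/T$ and $M/(T\pm S)$ are bounded, $|S|\le N$, and $EN^j\le C_jm$ for $j\ge1$.

Since $0\le y-\log(1+y)\le y^2/(1+y)$,

$$\Big|\log(1+y)-\frac SM\Big|\le\frac{S^2}{T(T+S)}+\frac{|S|\,|N-m|}{TM}.$$

In both cases the right side has second moment at most $C(m^2+m)/M^4\le Cm/M^3$. By the Minkowski and Cauchy–Schwarz inequalities,

$$E\|\ell_n-u_n\|^2\le C\Big(\sum_k\frac{m_k^{1/2}}{M_k^{3/2}}\Big)^2\le C\,\frac{v_n\sigma_n^2}n .$$

The function $v_n$ is constant and at least $1/(2\alpha_1+n)$. Lemma 2 therefore gives $\operatorname{Var}R_n=O(v_n\sigma_n^2)$.

For the mean, the symmetry of $S$ gives

$$-E\log(1+y)=-\tfrac12E\log(1-y^2)=\tfrac12Ey^2+O\Big(E\frac{S^4}{T^2(T+S)(T-S)}\Big).$$

The error term is $O(m/M^3)$. Further, $Ey^2=E(1/T-2\alpha/T^2)$, and

$$\frac1T=\frac1M-\frac{T-M}{M^2}+\frac{(T-M)^2}{M^2T},\qquad\frac1{T^2}=\frac1{M^2}-\frac{2(T-M)}{M^3}+\frac{(T-M)^2(M+2T)}{M^3T^2}.$$

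Since $ET=M$, we get $Ey^2=m/M^2+O(m/M^3)$. Summing over levels,

$$E\log B_{n+1}-E\log B_n=\frac{\sigma_n^2}n\{1+O(v_n)\}.$$

Also $D_{n+1}-D_n=(\sigma_n^2/n)\{1+O(1/n)\}$, because $\sigma_t^2$ increases and $\sigma_t^2/t^2$ decreases. Summing the differences proves the bound on $ER_n$. That bound is $o(D_n)$ because $v_n\to0$, and Lemma 3 completes the proof. □

**Proof of Theorem 5.** Both experiments are dominated by their null laws. The minimax theorem of Le Cam (see Kraft, 1955) gives

$$\mathcal R_n(\mathcal G)=\sup_\pi E\min(1,Z_n),\qquad\tilde{\mathcal R}_t(\mathcal G)=\sup_\pi E\min(1,\tilde Z_t),$$

where the suprema run over finitely supported priors on $\mathcal G$. For each prior, both expectations are nonincreasing in the sample size.

For an integer $k\ge1$, let $\phi(z)=-(1+z^{-k})^{-1/k}$. Then

$$2^{-1/k}\min(1,z)\le-\phi(z)\le\min(1,z),\qquad\phi''(z)=(k+1)z^{k-1}(1+z^k)^{-2-1/k}.$$

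As a function of $\log z$, $\log\phi''$ has Lipschitz constant at most $k+2$. By Taylor's formula, (4) holds for $|y|\le\delta$ with $c_1=(1-\delta)^{k+2}$ and $c_2=1/c_1$. Put $s_\pm=(1\pm\eta/2)n$. Lemma 1 and monotonicity give

$$2^{-1/k}E\min(1,\tilde Z_{c_2s_+})-P(N_{s_+}<n)\le E\min(1,Z_n)\le2^{1/k}E\min(1,\tilde Z_{c_1s_-})+P(N_{s_-}>n).$$

Choose $k$ large, then $\delta$ small, then $n_0$ large, and take suprema over $\pi$. □

## 5 Discussion

Theorem 2 also bears on the composite problem raised at the end of Dass and Lee (2004). Suppose $f_0$ belongs to a $p$-dimensional null model whose marginal likelihood is $n^{-p/2+o(1)}\prod_if_0(X_i)$ almost surely, as it is for regular models and priors. Suppose the alternative prior satisfies the hypotheses of Theorem 2 at $f_0$. Then the composite Bayes factor tends almost surely to infinity if $\liminf F(t)/\log t>p/2$, and to zero if $\limsup F(t)/\log t<p/2$.

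Several questions are not settled here. Dirichlet mixtures of normals on the line have unbounded likelihood ratios and fall outside our theorems. For trigonometric priors and Pólya trees with $s\le1/4$, the central limit theorem is centered at $E\log B_n$, which we have not computed to within $o(\sigma_n)$. We also do not know how far condition (2) can be weakened.
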